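# ON NOISY GLOBAL SEARCH WHOSE TRIAL POINTS CONVERGE WITH PROBABILITY ONE

Claude

*Autonomous unpublished manuscript*

An unknown function from a known class is to be minimized with noisy observations. We ask when its values at the points actually tried can tend to the infimum with probability one. For σ-compact classes and gaussian noise, this is possible if and only if no member agrees, on its near-minimizers, with a member having a lower infimum. A Denjoy–Carleman class qualifies if and only if it is quasi-analytic. For σ-compact finite-dimensional classes, and rates slower than $(\log\log n/n)^{1/2}$, a series test determines the attainable almost sure rates, constants included. For polynomials of degree $D\ge2$ on a convex body, the critical power is $n^{-1/(2D)}$. The procedure itself needs only a bound on the noise variance.

## I. Introduction

Let $Q$ be an unknown function on a set $B$, observable only through noisy measurements. A procedure for minimizing $Q$ produces two sequences: its estimates of the minimizer, and the trial points at which it measures. When every trial is an actual operation of the system, it is the second sequence that is paid for.

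Devroye [1] proved that random search with a learning memory makes the values of $Q$ at the estimates converge with probability one (wp1) to the essential infimum. For the trial points he obtained convergence in probability. His Theorem 3 gives a problem on which convergence of the trials wp1 fails for all his algorithms that only draw points blindly or remeasure the basepoint. He remarked that it might be possible in special problems. This paper determines which problems these are, among σ-compact classes, and how fast the convergence can be.

A search whose trials converge must eventually stop visiting the regions that it considers bad. Its verdict on them rests on finitely many direct measurements and may be wrong. It must therefore be able to discover its mistake by measuring ever closer to what it takes for the minimum.

Several parts of this picture are known. Stochastic approximation [2] has convergent trials under unimodality assumptions, and a method using only local information cannot be globally convergent on rich classes [3]. For noiseless observations, Aghion et al. [4] used analyticity to recover the global optimum from local experiments. Alternatives that cannot be detected at the optimal action govern logarithmic regret [5], bounded regret with finitely many arms [6], and the success of the greedy rule in finite models [7]. The classes for which a good *estimate* can be found are characterized in [8].

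The closest result on rates is that of Liu et al. [9]. In linear models, with probability $1-\delta$, their $n$-th trial is suboptimal by $n^{-1/2}$ times logarithmic factors, for all $n$. We shall see that probability one is a different regime. For polynomials of degree $D$, which form a linear model, the exponent drops from $1/2$ to $1/(2D)$.

We give a necessary and sufficient condition for convergence (Theorem 2) and an exact test for the rate in two large families of classes (Theorems 3 and 4). We also find the best exponent for smooth classes, up to the ceiling $1/2$ (Theorem 5). Apart from the gaussian noise in the converses, the lower bounds place no restriction on the search or its memory.

The procedure combines elimination on barycentric spanners [9,10], exhaustion by compact sets as in almost sure hypothesis testing [11,12], and tests between convex sets [13]. The exact rates come from a separate stream of observations, which checks the search but never steers it. This stream detects a wrong model however slowly the evidence accumulates. Least squares on the pooled data would not suffice in general, since under adaptive designs it can be inconsistent when information grows slowly in some direction [14].

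## II. Problem Formulation

Let $B$ be a nonempty Borel set in $\mathbb R^m$. All functions on $B$ are bounded and Borel, and topological terms refer to the supremum norm $\|\cdot\|$. Put

$$q(Q)=\inf_B Q,\qquad L(Q,\epsilon)=\{w\in B: Q(w)\le q(Q)+\epsilon\}.$$

An *environment* with index $Q$ assigns to each $w$, measurably, a distribution with mean $Q(w)$ and variance at most 1. This is the type $\mathcal E_2$ of [1]. The environment is *gaussian* if these distributions are $N(Q(w),1)$, and probabilities are then denoted by $P_Q$.

A *search* chooses $X_n\in B$ from the past, possibly with randomization, and receives one observation $Y_n$ drawn from the distribution at $X_n$. Repeated measurements count as separate trials. The loss of the $n$-th trial is

$$\Delta_n=Q(X_n)-q(Q).$$

The designer knows a class $\mathcal F$ containing $Q$. It is *σ-compact* if it is the union of compact sets $\mathcal F_1\subset\mathcal F_2\subset\cdots$. The Hölder functions on a compact set form such a class, as does any family depending continuously on a parameter in $\mathbb R^p$. We distinguish two kinds of σ-compact classes.

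(i) $\mathcal F$ is *finite-dimensional* if each $\mathcal F_j$ lies in a vector space of finite dimension. The dimension may grow with $j$.

(ii) $\mathcal F$ is *smooth* if $B$ is a convex body, the members of $\mathcal F$ are $C^\infty$, and the derivatives of each order are uniformly bounded over each $\mathcal F_j$.

We call $R$ a *rival* of $Q$ if $q(R)<q(Q)$. The extent to which it can be told from $Q$ by good trials is measured by

$$d(Q,R,\epsilon)=\sup_{w\in L(Q,\epsilon)}|R(w)-Q(w)|.$$

A rival is a *decoy* for $Q$ if $d(Q,R,\epsilon)=0$ for some $\epsilon>0$.

An *envelope* is a nonincreasing positive sequence $\epsilon_n\to0$. It is *attainable* if some search has $\limsup\Delta_n/\epsilon_n<\infty$ wp1 in every gaussian environment with index in $\mathcal F$.

## III. The Optimization Procedure

Stage $t\ge1$ consists of the trials $2^t\le n<2^{t+1}$. The first trial is arbitrary. We need three ingredients.

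**Accuracies.** Given positive integers $p_t$, put

$$k_t=\lceil 8\log(4p_tt^2)\rceil,\qquad b_t=\lfloor 2^{t-1}/(p_tk_t)\rfloor,\qquad a_t=3/\sqrt{b_t}.$$

A sequence $\{\eta_t\}$ is an *accuracy sequence* if one can choose $p_t$, and for every nonempty $S\subset B$ a subset $P_t(S)$ of at most $p_t$ points, with the following property. For each $j$, all sufficiently large $t$, all $S$, and all $f,g\in\mathcal F_j$,

$$|f-g|\le2a_t\text{ on }P_t(S)\quad\Longrightarrow\quad|f-g|\le\eta_t\text{ on }S. \tag{1}$$

Lemma 2 supplies such sequences.

**Frames.** Fix vector spaces $E_1,E_2,\dots$ of functions, of finite dimensions $r_i\ge1$. A *frame* for $E_i$ in $S$ is a set of at most $r_i$ points of $S$ such that

$$\sup_S|g|\le2r_i\max_{\text{frame}}|g|\qquad\text{for all }g\in E_i. \tag{2}$$

Frames exist by Lemma 1.

**Levels.** Fix a nonincreasing positive sequence $e_t\to0$.

The search proceeds in runs $J=1,2,\dots$. Run $J$ starts with a nonempty compact set $V^J\subset\mathcal F_J$ of candidate models. Every member of $\mathcal F$ must belong to infinitely many $V^J$. Except in Theorem 4, we take $V^J=\mathcal F_J$ and use the same levels in all runs.

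Consider the triples $(j,O,O')$, where $j\ge J$ and $O,O'$ are open balls that meet $\mathcal F_j$, have rational radii, and have centers in a fixed countable dense subset of $\mathcal F$. For run $J$, list these triples so that each appears infinitely often. The $k$-th entry is called test $k$. Let $U$ and $U'$ be the closed convex hulls of $O\cap\mathcal F_j$ and $O'\cap\mathcal F_j$. Both are compact.

Let $V_t$ be the set of candidates at the beginning of stage $t$. All trials of that stage are made in

$$S_t=\bigcup_{f\in V_t}L(f,e_t).$$

(i) *Screening.* At each $x\in P_t(S_t)$, take $k_t$ blocks of $b_t$ observations. Let $\hat Y(x)$ be a median of the block means, rounded to the nearest multiple of $b_t^{-1/2}$. Put

$$V_{t+1}=\{f\in V_t:|f(x)-\hat Y(x)|\le a_t\text{ for all }x\in P_t(S_t)\}.$$

If $b_t=0$, skip this step and put $V_{t+1}=V_t$.

(ii) *Audit.* For each $i$, measure every point of a frame for $E_i$ in $S_t$ exactly $\lfloor2^{t-1-i}/r_i\rfloor$ times. Steps (i) and (ii) each use at most $2^{t-1}$ trials. Spare trials are made anywhere in $S_t$ and ignored.

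(iii) *Tests.* Let $(x_l,y_l)$ be the audit points and observations collected so far in the run. For test $k$, put

$$H=\min_{u\in U,\,u'\in U'}\sum_l\big(u'(x_l)-u(x_l)\big)^2,$$

and let $(u,u')$ attain the minimum. The test is executed once, at the end of the first stage $t\ge k$ of the run at which $H\ge2^{k+5}$. It *strikes* the ball $O$ if

$$\sum_l(y_l-u'(x_l))^2<\sum_l(y_l-u(x_l))^2.$$

(iv) *Restart.* If $V_{t+1}$ is empty, or is covered by the balls struck in this run, the run ends. The next run begins with the next stage and discards all observations.

**Remarks:** Struck balls are not removed from $V_t$. The audit can end a run, but it has no other influence on the trial points. Within a run, all choices depend only on the run number, its starting stage and the rounded estimates. These take countably many values, so the search is measurable.

## IV. Theorems Of Convergence

The first result is the obstruction. Its series is of the kind that appears in Kakutani's theorem on product measures [15].

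**Theorem 1:** Let $R$ be a rival of $Q$, and let $\epsilon_n>0$ satisfy $\sum_n d(Q,R,\epsilon_n)^2<\infty$. If a search has $R(X_n)\to q(R)$ in probability under $P_R$, then

$$P_Q\{\Delta_n>\epsilon_n\text{ infinitely often}\}=1.$$

**Theorem 2:** For a σ-compact class $\mathcal F$, the following are equivalent.

(a) Some search has $\Delta_n\to0$ wp1 in every gaussian environment with index in $\mathcal F$.

(b) No member of $\mathcal F$ has a decoy in $\mathcal F$.

(c) There are a search and a nonrandom sequence $\epsilon_n\to0$ such that, in every environment with index in $\mathcal F$, wp1 $\Delta_n\le\epsilon_n$ for all large $n$.

The next theorem shows that, in two large families of classes, Theorem 1 is the only obstruction to a rate.

**Theorem 3:** Let $\mathcal F$ be σ-compact and let $\{\epsilon_n\}$ be an envelope. Assume (A) or (B).

(A) $\mathcal F$ is finite-dimensional, and $n\epsilon_n^2/\log\log n\to\infty$.

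(B) $\mathcal F$ is smooth. Each $Q\in\mathcal F$ has a finite set $M$ of minimizers, and $Q-q(Q)\ge c\,\mathrm{dist}(\cdot,M)^\alpha$ for some $c,\alpha>0$ depending on $Q$. For some $0<\beta\le\gamma<1/2$, we have $n^{-\gamma}\le\epsilon_n\le n^{-\beta}$ for all large $n$.

If

$$\sum_n d(Q,R,\epsilon_n)^2=\infty\quad\text{for every }Q\in\mathcal F\text{ and every rival }R\in\mathcal F\text{ of }Q, \tag{3}$$

then some search has $\limsup\Delta_n/\epsilon_n\le1$ wp1 in every environment with index in $\mathcal F$.

If (3) fails, there is a $Q\in\mathcal F$ such that $\limsup\Delta_n/\epsilon_n\ge1$ wp1 under $P_Q$, for every search that converges in probability in all gaussian environments with index in $\mathcal F$.

For linear models, the envelope may depend on the unknown function.

**Theorem 4:** Let $\mathcal F$ be a vector space of finite dimension, partitioned into countably many σ-compact parts. Give each part an envelope with $n\epsilon_n^2/\log\log n\to\infty$, and write $\epsilon_n(Q)$ for that of the part containing $Q$. Suppose that

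$$\sum_n\ \sup_{L(Q,\epsilon_n(Q))}g^2=\infty\quad\text{for all }Q,g\in\mathcal F,\ g\ne0. \tag{4}$$

Then a single search has $\limsup\Delta_n/\epsilon_n(Q)\le1$ wp1 in every environment with index $Q\in\mathcal F$. If the series is finite for some $Q$ and $g\ne0$, then Theorem 1 applies to $Q$ and a rival of the form $Q+cg$.

For smooth classes, the exponent can be found with no assumption on the minimizers. Define

$$\nu=\sup\ \liminf_{\epsilon\downarrow0}\frac{\log d(Q,R,\epsilon)}{\log\epsilon}\in[0,\infty],$$

where the supremum is over all $Q\in\mathcal F$ and their rivals $R\in\mathcal F$. If there are no rivals, put $\nu=0$.

**Theorem 5:** Let $\mathcal F$ be smooth and $0<\gamma<1/2$. The envelope $n^{-\gamma}$ is attainable if $\gamma\nu<1/2$, and is not attainable if $\gamma\nu>1/2$.

Finally, the restriction on the envelope in (A) cannot be dropped. The following class has no rivals, so (3) always holds for it.

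**Theorem 6:** Let $B=[0,1]$ and $Q_\theta(w)=(w-\theta)^2$, $0\le\theta\le1$. No search has, in all these gaussian environments, wp1

$$\Delta_n\le\tfrac1{25}(\log\log n/n)^{1/2}\quad\text{for all large }n.$$

Theorems 1–6 and the following corollaries are proved in the Appendix. In the corollaries, $B$ is a convex body.

**Corollary 1:** Let $\mathcal F$ consist of the polynomials of degree at most $D$, where $D\ge1$. An envelope with $n\epsilon_n^2/\log\log n\to\infty$ is attainable if and only if $\sum\epsilon_n^{2D}=\infty$.

Thus, for $D\ge2$ and in every dimension, $(n\log n)^{-1/(2D)}$ is attainable and $(n\log^2n)^{-1/(2D)}$ is not.

**Corollary 2:** Let $\mathcal F$ be smooth. Suppose each $Q\in\mathcal F$ has a unique minimizer, which is interior and has a positive definite Hessian. Let $k$ be the least nonnegative integer such that no $Q\in\mathcal F$ shares all derivatives of orders $0,\dots,k$ at its minimizer with a rival in $\mathcal F$. An envelope as in (B) is attainable if and only if $\sum\epsilon_n^k=\infty$. If there is no such $k$, no envelope $n^{-\beta}$ is attainable.

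For such classes, a critical exponent in $(0,1/2)$ must therefore be one of $1/3,1/4,1/5,\dots$.

**Corollary 3:** Let $M_0=1,M_1,\dots$ be a positive log-convex sequence. Let $\mathcal F$ consist of the $C^\infty$ functions for which there is an $A$ with $\|\partial^\alpha Q\|\le A^{|\alpha|+1}M_{|\alpha|}$ for all $\alpha$.

(i) If $\sum M_{k-1}/M_k<\infty$, no search has $\Delta_n\to0$ wp1 in all gaussian environments with index in $\mathcal F$.

(ii) If $\sum M_{k-1}/M_k=\infty$, an envelope that eventually exceeds $n^{-\gamma}$ for some $\gamma<1/2$ is attainable if and only if $\sum\epsilon_n^k=\infty$ for every $k$.

The choice $M_k=k!$ gives all analytic functions on $B$. For them the envelope $1/\log n$ is attainable, and no power of $n$ is.

**Remark 1:** The test (3) determines constants. Let $B=[0,1]$ and $\mathcal F=\{w+ce^{-1/w}:c\in\mathbb R\}$. For distinct members, $d(Q,R,\epsilon)\ge c'e^{-1/\epsilon}$ for small $\epsilon$, with $c'>0$. The function $w$ has the rival $w-3e^{-1/w}$, for which $d=3e^{-1/\epsilon}$. Hence the least almost sure bound on $\limsup\Delta_n\log n$ that a search can guarantee throughout $\mathcal F$ is exactly 2.

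**Remark 2:** Theorem 2 is false without σ-compactness. Let $B=\{1,2\}$ and $Q_a^\pm=(a,a\pm1)$, $0\le a\le1$. Take $Q_a^+$ for irrational $a$ and $Q_a^-$ for rational $a$. This class has no decoys. Suppose that a search converges wp1 throughout it. The sets

$$\{a:P_{Q_a^+}\{X_n=1\text{ for all }n\ge N\}\ge1/2\},\qquad N=1,2,\dots,$$

cover the irrationals. They are closed, because the probability is a decreasing limit of continuous functions of $a$. By Baire's theorem, one of them contains a rational $a$. This contradicts Theorem 1 for the pair $Q_a^+,Q_a^-$.

## V. Conclusion

For σ-compact classes with gaussian noise, a global search can eventually stop making bad trials exactly when the class has no decoys. Under the hypotheses of Theorem 3, its speed is limited only by the need to collect infinite information against each rival.

The results are asymptotic. They give no bound on the time from which the envelope holds, and the procedure is not claimed to be computationally efficient. The designer must know the class. We have not obtained an exact rate test for general nonsmooth classes of infinite dimension, nor the best constant in Theorem 6.

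## VI. Appendix

**Lemma 1** (barycentric spanners [10]): Frames exist for every finite-dimensional space $E$ and every nonempty $S$.

**Proof:** If $E$ vanishes on $S$, any point will do. Otherwise let $g_1,\dots,g_r$ be a basis for the restrictions of $E$ to $S$. Choose $x_1,\dots,x_r\in S$ so that $|\det(g_i(x_l))|$ is at least half its supremum. By Cramer's rule, for each $x\in S$ there are $c_l$ with $|c_l|\le2$ and $g(x)=\sum_lc_lg(x_l)$ for all $g\in E$. ∎

**Lemma 2:**

(i) Every σ-compact class has an accuracy sequence tending to 0.

(ii) For a finite-dimensional class, any positive $\eta_t$ with $2^t\eta_t^2/\log t\to\infty$ is an accuracy sequence.

(iii) For a smooth class, $2^{-\gamma t}$ is an accuracy sequence for every $\gamma<1/2$.

**Proof:** It suffices to construct $p_t$ and $P_t$ for each fixed $j$, valid for $t\ge t_j$. We then take $t_j$ increasing and use the $j$-th construction for $t_j\le t<t_{j+1}$.

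(i) Using a finite $(1/j)$-net of $\mathcal F_j$, partition $B$ into finitely many cells on which each $f\in\mathcal F_j$ oscillates by at most $3/j$. Let $P_t(S)$ contain one point of $S$ from each cell that meets $S$. Then (1) holds with the bound $2a_t+6/j$, which is eventually at most $7/j$. Put $\eta_t=7/j$ for $t_j\le t<t_{j+1}$.

(ii) Use a frame for a space of dimension $r$ containing $\mathcal F_j$. Then (1) holds with the bound $4ra_t=O(2^{-t/2}\sqrt{\log t})$.

(iii) Cut $B$ along a grid of mesh $h=2^{-\sigma t}$. The piecewise polynomials of degree less than $k$ form a space of dimension $p_t=O(h^{-m})$. By Taylor's theorem, differences of members of $\mathcal F_j$ lie within $Ch^k$ of this space. A frame gives (1) with the bound

$$2p_t(2a_t+Ch^k)+Ch^k=O\big(\sqrt t\,2^{(3m\sigma-1)t/2}+2^{-\sigma(k-m)t}\big).$$

Choose $\sigma>0$ with $3m\sigma<1-2\gamma$, and then $k$ with $\sigma(k-m)\ge1$. ∎

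Let $C_j$ be the closed convex hull of $\mathcal F_j$. When a run lasts forever, let $I(g)=\sum_lg(x_l)^2$, the sum being over all its audit trials.

**Lemma 3:** In every environment with index $Q\in\mathcal F$, wp1 some run $J$ lasts forever, and there is an $f\in V^J$ with the following properties.

(a) For all large $t$, $L(f,e_t)\subset S_t$ and $|f-Q|\le\eta_t$ on $S_t$.

(b) For all large $t$, $S_t\subset L(f,e_t+4\eta_{t-1})$, and $Q\le q(f)+e_t+3\eta_{t-1}$ on $S_t$.

(c) For some $j$, $Q-f$ is a uniform limit of functions $g\in C_j-C_j$ with $I(g)<\infty$.

**Proof:** Condition on the past at the start of a run. Consider the version of the run that ignores the tests and stops only when $V_t$ is empty. The actual run is an initial segment of this version.

A screening stage *errs* if $|\hat Y(x)-Q(x)|>a_t$ for some $x\in P_t(S_t)$. By Chebyshev's inequality, a block mean misses $Q(x)$ by more than $2/\sqrt{b_t}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-k_t/8}$. Rounding adds at most $1/(2\sqrt{b_t})$. Thus stage $t$ errs with probability at most $1/(4t^2)$.

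An executed test *errs* if $Q\in U$ and it strikes $O$, or if $Q\in U'$ and it does not. Condition on all screening observations. This fixes the audit points, the execution times and the pairs $(u,u')$. The audit observations remain independent, with means $Q(x_l)$. Writing inner products over the audit trials used by the test, it strikes $O$ exactly when

$$Z=\langle y-(u+u')/2,\ u'-u\rangle>0.$$

The variance of $Z$ is at most $H$. If $Q\in U$, convexity and the minimality of $(u,u')$ give $\langle Q-u,u'-u\rangle\le0$, so $EZ\le-H/2$. Likewise $EZ\ge H/2$ if $Q\in U'$. Test $k$ therefore errs with probability at most $4/H\le2^{-k-3}$.

By the Borel–Cantelli lemma, wp1 each run has finitely many errors. With probability at least $1-\pi^2/24-1/8>0.4$, it has none. If it has none and $Q\in V^J$, then $Q$ is never screened out. Nor does $Q$ lie in a struck ball, since $Q\in O$ implies $Q\in O\cap\mathcal F_j\subset U$. Such a run lasts forever. Since $Q\in V^J$ for infinitely many $J$, wp1 some run lasts forever.

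In that run, the parts of the sets $V_t$ outside the balls struck so far are nonempty, compact and decreasing. Let $f$ belong to all of them.

For large $t$ the screening does not err, so (1) gives

$$|h-Q|\le\eta_t\ \text{ on }S_t,\qquad\text{for all }h\in V_{t+1}. \tag{5}$$

This proves (a).

Next let $h\in V_t$, and write $\eta=\eta_{t-1}$. By (5), $|h-f|\le2\eta$ on $S_{t-1}$, a set containing $L(f,e_{t-1})$ and $L(h,e_t)$. Hence $q(h)\le q(f)+2\eta$. On $L(h,e_t)$ we then have $f\le q(f)+e_t+4\eta$ and $Q\le q(f)+e_t+3\eta$. This proves (b).

For (c), choose $j\ge J$ with $Q\in\mathcal F_j$. Take a listed triple $(j,O,O')$ with $f\in O$, $Q\in O'$, and both radii less than $\rho$. The compact set $U'-U$ lies in $C_j-C_j$ and within $4\rho$ of $Q-f$.

Suppose $I(g)=\infty$ for all $g\in U'-U$. The partial sums of $I$ are continuous and increasing, so by compactness their minimum $H$ tends to infinity. All the infinitely many tests of this triple are then executed. Only finitely many err, so $O$ is struck, contrary to the choice of $f$. Thus $I(g)<\infty$ for some $g\in U'-U$. Let $\rho\to0$. ∎

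**Lemma 4:** Let $A$ be an event determined by $X_1,\dots,X_n$, on which $\sum_{i\le n}(Q-R)(X_i)^2\le K$. Then $P_Q(A)^2\le e^KP_R(A)$.

**Proof:** Put $g_i=(Q-R)(X_i)$ and $Z_i=Y_i-R(X_i)$. The likelihood ratio is $\Lambda=\exp\sum(g_iZ_i-g_i^2/2)$. The variable $\Lambda^2\exp(-\sum g_i^2)$ has mean 1 under $P_R$. Apply the Cauchy–Schwarz inequality to $P_Q(A)=E_R\{\Lambda1_A\}$. ∎

**Proof of Theorem 1:** Let $A_N=\{X_n\in L(Q,\epsilon_n)\text{ for all }n\ge N\}$. On this event, $\liminf R(X_n)\ge q(Q)>q(R)$. Convergence in probability under $P_R$ gives almost sure convergence along a subsequence, so $P_R(A_N)=0$.

Apply Lemma 4 to the finite intersections that decrease to $A_N$, with

$$K=N\|Q-R\|^2+\sum_nd(Q,R,\epsilon_n)^2.$$

It follows that $P_Q(A_N)=0$ for every $N$. ∎

**Proof of Theorem 2:** Clearly (c) implies (a). Theorem 1, with constant $\epsilon_n$, shows that (a) implies (b).

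Assume (b). For every $i$ there is a $\delta_i>0$ such that

$$f,g\in\mathcal F_i,\quad d(f,g,1/i)\le\delta_i\quad\Longrightarrow\quad q(g)\ge q(f)-1/i. \tag{6}$$

Otherwise compactness gives $f_l\to f$ and $g_l\to g$ in $\mathcal F_i$, with $d(f_l,g_l,1/i)\to0$ and $q(g)\le q(f)-1/i$. Since $L(f,1/(2i))\subset L(f_l,1/i)$ for large $l$, the function $g$ would be a decoy for $f$.

Take $\eta_t\to0$ from Lemma 2(i). Let $i(t)$ be nondecreasing and tend to infinity so slowly that $\eta_t\le\delta_{i(t)}$ for large $t$. Use the levels $e_t=1/i(t)$ and any spaces $E_i$.

Lemma 3(a) and (6) give $q(Q)\ge q(f)-e_t$ for all large $t$. Hence $q(f)\le q(Q)$. By Lemma 3(b), eventually $\Delta_n\le e_t+3\eta_{t-1}$ throughout stage $t$. ∎

**Proof of Theorem 3:** The second assertion follows from Theorem 1. For the first, put $e_t=\epsilon_{2^{t+1}}$. By Lemma 2, in either case there is an accuracy sequence with $\eta_{t-1}=o(e_t)$. In case (A), let $E_i$ contain $\mathcal F_i$. In case (B), let $E_i$ be the polynomials of degree at most $i$.

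Since $e_t\le\epsilon_n$ during stage $t$, Lemma 3(b) gives

$$Q(X_n)\le q(f)+(1+o(1))\epsilon_n. \tag{7}$$

It remains to show that $q(f)\le q(Q)$. Define, with the sum over the stages of the last run,

$$T(g)=\sum_t2^t\sup_{S_t}g^2.$$

The functions with $I<\infty$ form a vector space, as do those with $T<\infty$. We always have $I\le T$. For $g\in E_i$, (2) gives

$$I(g)\ge\sum_t\lfloor2^{t-1-i}/r_i\rfloor(2r_i)^{-2}\sup_{S_t}g^2.$$

So on $E_i$ the two spaces coincide. Their common part in $E_i$ is closed, because $E_i$ has finite dimension.

We claim that $T(Q-f)<\infty$. Let $g_l\to Q-f$ be given by Lemma 3(c). In case (A), all $g_l$ lie in $E_j$, and the claim follows.

In case (B), let $M$ be the set of minimizers of $f$. By Lemma 3(b) and the growth condition, $S_t$ lies within $O(2^{-\beta t/\alpha})$ of $M$. Choose $k$ with $2(k+1)\beta/\alpha>1$.

Hermite interpolation gives an $i$ and a linear map $\pi$ into $E_i$ such that $\pi g$ depends only on the derivatives of $g$ of orders at most $k$ on $M$, and matches them. By Taylor's theorem, $T(g-\pi g)<\infty$ for every smooth $g$. Hence $I(\pi g_l)<\infty$, and therefore $T(\pi g_l)<\infty$.

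The set $C_j-C_j$ is bounded in every $C^r$ norm. By the Arzelà–Ascoli theorem, $g_l\to Q-f$ in $C^k$. Thus $\pi g_l\to\pi(Q-f)$, and closedness gives $T(\pi(Q-f))<\infty$. The claim follows in this case too.

Now $L(f,e_t)\subset S_t$, and $\epsilon_n\le e_t$ for $2^{t+1}\le n<2^{t+2}$. The claim therefore implies

$$\sum_nd(f,Q,\epsilon_n)^2<\infty. \tag{8}$$

By (3), $Q$ is not a rival of $f$. That is, $q(f)\le q(Q)$. ∎

**Proof of Theorem 4:** Write each part as a countable union of compact sets. List all these sets as $V^1,V^2,\dots$, each infinitely often. Put $\mathcal F_j=V^1\cup\dots\cup V^j$ and $E_i=\mathcal F$.

In run $J$, use $e_t=\epsilon_{2^{t+1}}$, with the envelope of the part containing $V^J$. By diagonalization and Lemma 2(ii), one accuracy sequence satisfies $\eta_{t-1}=o(e_t)$ for every run.

The preceding proof gives (7) and (8) with $\epsilon_n=\epsilon_n(f)$. By (4), $Q=f$, which proves the first assertion. For the second, choose $w$ with $g(w)\ne0$, and then $c$ with $Q(w)+cg(w)<q(Q)$. ∎

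**Proof of Theorem 5:** Suppose $\gamma\nu<1/2$. Choose $\max(\gamma,\gamma\nu)<\gamma'<1/2$, and use $e_t=2^{-\gamma(t+1)}$ and $\eta_t=2^{-\gamma't}$. By Lemma 3(a) and monotonicity in $\epsilon$,

$$d(f,Q,\epsilon)=O(\epsilon^{\gamma'/\gamma}).$$

Since $\gamma'/\gamma>\nu$, $Q$ is not a rival of $f$. Lemma 3(b) gives attainability.

If $\gamma\nu>1/2$, some rival pair has $d(Q,R,\epsilon)\le\epsilon^a$ for small $\epsilon$, where $2a\gamma>1$. Apply Theorem 1 to $Cn^{-\gamma}$ for every integer $C\ge1$. ∎

**Proof of Theorem 6:** We use a disjoint-events argument of the type introduced by Farrell [16]. Put $\epsilon_n=c(\log\log n/n)^{1/2}$ with $c=1/25$, and $\rho_n=\sqrt{\epsilon_n}$. Suppose the search exists, and let

$$A(\theta,n)=\{|X_i-\theta|\le\rho_i\text{ for }N\le i\le n\}.$$

Choose $N\ge16$ so large that $P_{Q_\theta}(A(\theta,\infty))\ge1/2$ outside a set of $\theta$ of Lebesgue measure at most $1/4$.

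Put $n_t=1000^t$ and $h_t=3\rho_{n_t}$. For large $t$, we have $n_t\ge N$, $h_t\le1/4$ and $h_{t+1}<\rho_{n_t}$. For $0\le\theta\le3/4$, the events $A_t=A(\theta+h_t,n_t)$ are then disjoint. Indeed, if $s<t$, then $A_s$ requires $X_{n_s}\ge\theta+2\rho_{n_s}$, while $A_t$ requires $X_{n_s}<\theta+2\rho_{n_s}$.

On $A_t$, the difference $|Q_{\theta+h_t}-Q_\theta|(X_i)$ is at most $5h_t\rho_i$ for $N\le i\le n_t$, and at most $2h_t$ for $i<N$. The sum of its squares is at most

$$4Nh_t^2+25h_t^2\sum_{i=N}^{n_t}\epsilon_i\le o(1)+450c^2\log\log n_t\le\log t$$

for large $t$. By Lemma 4, $P_{Q_\theta}(A_t)\ge1/(4t)$ for a set of $\theta\in[0,3/4]$ of measure at least $1/2$. Integrating over $\theta$ and summing over large $t$ gives $1\ge\sum1/(8t)$, a contradiction. ∎

**Proof of Corollary 1:** If $Q$ is Lipschitz with minimizer $w_0$, then $L(Q,\epsilon)$ contains $w_0+c\epsilon(B-w_0)$ for some $c>0$ and all small $\epsilon$. The lowest nonzero homogeneous Taylor term of a smooth function cannot vanish on all of $B-w_0$. Hence, if a smooth $g$ has a nonzero derivative of order $s\ge0$ at $w_0$, then

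$$\sup_{L(Q,\epsilon)}|g|\ge c'\epsilon^s\quad\text{for some }c'>0\text{ and all small }\epsilon. \tag{9}$$

For nonzero polynomials we may take $s\le D$, so Theorem 3 gives sufficiency.

Conversely, take $Q$ affine and nonconstant with $q(Q)=0$. For large $c$, $R=Q-cQ^D$ is a rival, and $d(Q,R,\epsilon)\le c\epsilon^D$. Apply Theorem 1 to every multiple of $\epsilon_n$. ∎

**Proof of Corollary 2:** For small $\epsilon$, $L(Q,\epsilon)$ lies between two balls about the minimizer, with radii of order $\sqrt\epsilon$. If the first nonzero derivative of $R-Q$ there has order $s$, then $d(Q,R,\epsilon)$ has exact order $\epsilon^{s/2}$. If all derivatives vanish, it is smaller than every power of $\epsilon$.

When $k$ exists, every rival pair has $s\le k$, and for $k\ge1$ some pair has $s=k$. When $k$ does not exist, there are pairs with $s$ arbitrarily large or infinite. Theorems 1 and 3 finish the proof. ∎

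**Proof of Corollary 3:** The class is smooth, with $\mathcal F_j$ defined by $A=j$. It is a vector space containing the polynomials. We use the Denjoy–Carleman theorem [17, Section 1.3] in the following form. If $\sum M_{k-1}/M_k=\infty$, a function on a compact interval with $|g^{(k)}|\le A^{k+1}M_k$ that vanishes to infinite order at a point is zero. If the sum is finite, some nonzero function on $\mathbb R$ with compact support satisfies such bounds.

Let $Q_0(w)=|w-w_0|^2$, with $w_0$ interior to $B$.

(i) Since $M_aM_b\le M_{a+b}$, a product of rescaled one-dimensional functions gives a nonzero $g\in\mathcal F$ that vanishes near $w_0$. For a suitable $c$, $Q_0+cg$ is a decoy for $Q_0$. Apply Theorem 2.

(ii) For large $c$, the function $Q_0-cQ_0^k$ is a rival of $Q_0$, with $d\le c\epsilon^k$. Theorem 1 shows that $\sum\epsilon_n^{2k}=\infty$ is necessary for every $k$.

For sufficiency, take $e_t=\epsilon_{2^{t+1}}$ and $\eta_t=2^{-\gamma't}$, with $\gamma<\gamma'<1/2$ and $\gamma'>0$. For every $k$ we have $\sum2^te_t^k=\infty$, so $e_t\ge2^{-2t/k}$ infinitely often.

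Suppose $Q-f$ had a nonzero derivative of order $s$ at a minimizer of $f$. Then (9) and Lemma 3(a) would give $c'2^{-2st/k}\le2^{-\gamma't}$ infinitely often, which is false for $k>2s/\gamma'$. So all derivatives of $Q-f$ vanish there. Applying the Denjoy–Carleman theorem on the segments from that point gives $Q=f$. Lemma 3(b) completes the proof. ∎
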